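# A Short Proof of the Recovery Theorem for Splitted Wavelet Differential Inclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Splitted Wavelet Differential Inclusion (SWDI) keeps large wavelet coefficients and shrinks the others linearly. The main theorem of the paper that introduced it says that SWDI beats soft thresholding on both the strong signal and the whole signal. The existing argument is long and has gaps, and the theorem as printed is false. We give a short proof of a corrected statement, whose only probabilistic tools are Gaussian tail bounds and Markov's inequality. For large sample size, it covers every signal of the original model and all the stated thresholds simultaneously. It attains the printed probability, except for one comparison when there are fewer than $\log^2 n$ weak coefficients. There an additional error term is needed, as a counterexample shows.

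## 1 Introduction

Wavelet Shrinkage (Donoho & Johnstone, 1994) denoises a signal by soft thresholding its wavelet coefficients. A threshold that removes the noise also biases the strong coefficients and erases the weak ones. SWDI was proposed to address both effects in Anonymous (n.d.), which we call *the source*. Its main result, Theorem 4.6, asserts improved recovery of the strong, the weak and the whole signal.

The source proves this with Lipschitz concentration, a bound on expected maxima, several $\chi^2$ estimates and moments of truncated Gaussians. That argument treats one threshold at a time, and its last step requires the weak signal to be dense. The printed probability also omits a term that cannot be dropped.

We replace these calculations with two comparisons. For the strong signal, soft thresholding can gain only through a single Gaussian variable, which is independent of the cost it must overcome. For the whole signal, its gain off the strong set is at most a weighted difference of two binomial counts. One exponential moment bounds this difference for sparse and dense weak signals alike.

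Our contributions are the following:

- We prove all three parts of the recovery theorem, in corrected form, without using any result of the source (Theorem 4.4 and Corollary 4.5).
- We obtain the comparisons on a single event for all thresholds, so they also apply to thresholds chosen from the data.
- We show by counterexamples why the printed statement must be corrected (Proposition 5.1).

## 2 Related Work

**Differential Inclusions with Splitting.** Osher et al. (2016) studied bias removal by inverse scale space dynamics, and Huang et al. (2016) added variable splitting. Zhao et al. (2018, Lemma 2) computed the split estimator for the identity design once the correct support has been selected. Proposition 3.1 below is the closed form from the source's Proposition 4.5. We rederive it for completeness, using the standard monotonicity argument for uniqueness.

**Weak Signals and Linear Shrinkage.** Chernozhukov et al. (2017) estimate a sum of sparse and dense signals by combining lasso and ridge penalties. Guo et al. (2022, Propositions 3 and 5) show that linear shrinkage can have smaller worst-case risk than soft thresholding for sparse signals of moderate size. Theorem 4.4 reflects the same phenomenon, but concerns realized losses.

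**The Existing Proof and Ours.** The source's Appendices D and E contain the only earlier argument for this theorem that we know. We keep three of its steps: selecting the support by bounding the largest noise coordinate, expanding the loss on the strong set, and minimizing a quadratic in the shrinkage factor. Its Eq. (18) requires linear shrinkage to remove a third of the weak signal's energy, which fails when that energy is small relative to the number of nulls. What is new here is the uniform bound (10) and Lemma 4.2, which need no such reduction. The exponential moment method is that of Chernoff (1952).

## 3 Preliminary

**Problem Setup.** We observe $\omega=\theta^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. The noise level is one, as in the source's theorem. Fix $a>0$ and put
$$L=\sqrt{\log n},\qquad h=(1+a)\sqrt2\,L .$$
The coordinates are partitioned into a strong set $S$, where $|\theta_i^*|>2h$, a weak set $T$, where $|\theta_i^*|>1$, and a null set $N$, where $\theta_i^*=0$. Both $S$ and $T$ are nonempty, since otherwise the source's bound is vacuous or undefined. All norms are Euclidean. Write
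$$s=|S|,\quad m=|T|,\quad M=\max_{i\in T}|\theta_i^*|,\quad E=\|\theta_T^*\|^2,\quad C=\langle\omega_T,\theta_T^*\rangle .$$
Thus $m\le E\le mM^2$. The strong signal $\theta^{*,s}$ equals $\theta^*$ on $S$ and vanishes elsewhere.

The source defines weak coefficients by $M=o(L)$. We need only
$$M\le \min\{1/5,\ a/\sqrt2\}\,L,\qquad n\ge n_0(a), \tag{H}$$
where $n_0(a)$ is a sufficiently large constant depending on $a$ alone.

**The Two Estimators.** Soft thresholding is $\eta_i(\lambda)=\operatorname{sign}(\omega_i)(|\omega_i|-\lambda)_+$. For $\rho>0$, SWDI is the system
$$0=\omega-\theta+\rho(\theta^s-\theta),\qquad \dot v=\rho(\theta-\theta^s),\qquad v\in\partial\|\theta^s\|_1,\qquad v(0)=0,$$
with $v$ absolutely continuous and $\theta^s$ right-continuous. Let $\hat\theta$ and $\hat\theta^s$ be the values of $\theta$ and $\theta^s$ at time $\bar\tau=(1+1/\rho)/h$.

**Proposition 3.1.** *Let $q=1/(1+\rho)$. If $|\omega_i|\ge h$, then $\hat\theta_i=\hat\theta_i^s=\omega_i$. Otherwise $\hat\theta_i=q\omega_i$ and $\hat\theta_i^s=0$.*

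**The Printed Claim.** For $A\in\{T,S^c\}$, consider the comparisons
$$\|\hat\theta^s-\theta^{*,s}\|=\|\hat\theta_S-\theta_S^*\|<\|\eta(\lambda)-\theta^{*,s}\|\quad\text{for all }\lambda>0, \tag{1}$$
$$\|\hat\theta_A-\theta_A^*\|<\|\theta_A^*\|, \tag{2}$$
$$\|\hat\theta_A-\theta_A^*\|<\|\varepsilon_A\|, \tag{3}$$
$$\|\hat\theta-\theta^*\|<\|\eta(\lambda)-\theta^*\|\quad\text{for all }\lambda\ge L. \tag{4}$$
The source's Theorem 4.6 asserts (1). It then asserts that some $\rho^*$ gives (2) and (3) on $T$, and likewise on $S^c$, and that (4) holds at the same $\rho^*$. The discussion following that theorem takes $\rho^*$ to be the optimizer on $S^c$, and so do we.

The theorem takes $n$ large enough that $M<a_0L$ and $n>4^{1/(1-a_0)}$ for some $a_0\in(0,1)$. With $b=\max\{1,E/m-1\}$, its failure probability is
$$\pi_n=2n^{-4a^2}+\max\{n^{-s/32},n^{-(1+a)^2/16}\}+e^{-E/72}+e^{-\frac{n^{1-a_0}E}{24(2+\log n)}}+e^{-mb/8}+e^{-|N|b/8}.$$

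## 4 Recovery Guarantees for SWDI

We treat the strong signal in Sec. 4.1 and the whole signal in Sec. 4.2. Our failure probability is
$$\delta_n=2n^{-a-a^2/4}+n^{-s/18}+e^{-E/72},$$
and we work inside the event
$$\mathcal G=\Big\{\max_i|\varepsilon_i|<h-M,\quad C\ge 3E/4\Big\}.$$

### 4.1 The Strong Signal $\theta^{*,s}$

**Theorem 4.1.** *Assume (H). With probability at least $1-\delta_n+\frac12n^{-s/18}$, the event $\mathcal G$ occurs, (1) holds for every $\rho>0$, and*
$$\|\eta_S(\lambda)-\theta_S^*\|^2\ge\|\varepsilon_S\|^2+sL^2/3\qquad\text{for all }\lambda\in[L,h]. \tag{5}$$

The proof is in Appx. C. On $S$ alone, some small threshold beats SWDI about half of the time. Uniformity in $\lambda$ comes from the coordinates outside $S$ that such a threshold fails to remove.

### 4.2 The Whole Signal $\theta^*$

The zero estimator has squared error $E$ on $S^c$. On $\mathcal G$, linear shrinkage can lower this by at least
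$$g=\frac{E^2}{2nh^2}.$$
The next lemma says that soft thresholding cannot exceed this gain by enough to pay for its bias in (5).

**Lemma 4.2.** *Assume (H). With probability at least $1-\frac12n^{-s/18}$,*
$$\|\eta_{S^c}(\lambda)-\theta_{S^c}^*\|^2>E-g-sL^2/3\qquad\text{for all }\lambda\in[L,h]. \tag{6}$$

*Remark 4.3.* The proof charges soft thresholding for the null coordinates that it keeps. The source discards this loss. Retaining it lets one calculation cover every size of $T$.

For $A\in\{T,S^c\}$, put $X_A=\langle\omega_A,\varepsilon_A\rangle$. On $\mathcal G$, define $\rho_A=X_A/C$ if $X_A>0$, and $\rho_A=2nh^2/E-1$ otherwise. In both cases $0<\rho_A<\infty$.

**Theorem 4.4.** *Assume (H). With probability at least $1-\delta_n$, the following hold together.*

1. ***Strong Signal Recovery.*** *Comparison (1) holds for every $\rho>0$.*
2. ***Weak Signal Recovery.*** *For each $A\in\{T,S^c\}$, the choice $\rho=\rho_A$ gives (2), and it gives (3) if $X_A>0$. If $X_A\le0$, no $\rho>0$ gives (3).*
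3. ***Whole Signal Recovery.*** *Comparison (4) holds at $\rho^*=\rho_{S^c}$.*

*Moreover,*
$$\mathbb P(X_A\le0)\le\exp\Big(-\frac{|A|^2}{4|A|+2E}\Big). \tag{7}$$
*In particular, all of (1)–(4) hold at these parameters with probability at least $1-\delta_n-e^{-m^2/(6E)}$.*

**Corollary 4.5 (The printed probability).** *Suppose $M=o(L)$. For all large $n$, comparisons (1), (2) and (4) hold together, at the parameters above, with probability at least $1-\pi_n$. The same bound holds with (3) included for each $A$ such that $|A|\ge\log^2n$.*

The proofs are in Appx. D.

## 5 Counterexamples to the Printed Statement

**Proposition 5.1.** *Let $a=1$. Take one strong coefficient equal to $3h$ and $m$ weak coefficients equal to $M$. In each case below, the two printed inequalities hold with $a_0=3/5$ for large $n$, and $\pi_n\to0$.*

1. *Let $m=1$ and $M=\sqrt L$. With probability at least $1/2-o(1)$, no $\rho$ gives (3) on $T$.*
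2. *Let $m=\lfloor\sqrt n\rfloor$ and $M=2$. With probability $1-o(1)$, no $\rho$ gives both (3) on $T$ and (4).*
3. *Let $m=\lfloor\sqrt n\rfloor$ and $M=L/2$. With probability $1-o(1)$, no $\rho$ gives (4).*

The first example has $M=o(L)$, so it refutes the printed theorem within its own model. A term such as (7) is therefore necessary. A similar term appears inside the source's proof but is missing from its final bound.

The second example shows that the parameter in (4) cannot be the one chosen for $T$. The third shows that $M=o(L)$ cannot be relaxed to $M<a_0L$ with arbitrary $a_0<1$. In particular, $1/5$ in (H) cannot be replaced by $1/2$.

## 6 Conclusion

Once the support is selected, the comparison between SWDI and soft thresholding reduces to a tail bound for one Gaussian variable and an exponential moment for two counts. This proves the corrected theorem without any density assumption on the weak signal.

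**Limitations and Future Work.** We have not computed $n_0(a)$, and we make no claim at the sample sizes of the source's experiments. As in the source, $\rho^*$ depends on the unknown signal. A guarantee for a data-driven choice needs a further argument.

## References

Anonymous. Splitted Wavelet Differential Inclusion. Manuscript under double-blind review, n.d.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

V. Chernozhukov, C. Hansen, and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 45(1):39–76, 2017.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

Y. Guo, H. Weng, and A. Maleki. Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954, 2022.

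C. Huang, X. Sun, J. Xiong, and Y. Yao. Split LBI: An iterative regularization path with structural sparsity. *Advances in Neural Information Processing Systems*, 29, 2016.

S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*, 41(2):436–469, 2016.

B. Zhao, X. Sun, Y. Fu, Y. Yao, and Y. Wang. MSplit LBI: Realizing feature selection and dense estimation simultaneously in few-shot and zero-shot learning. *International Conference on Machine Learning*, PMLR 80, 2018.

# Appendix

## A Supporting Facts

Let $\phi$ be the standard normal density and $Q$ its upper tail. We use the elementary bounds
$$\phi(x+1)\le Q(x)\le\tfrac12e^{-x^2/2}\qquad(x\ge0).$$
Changing the signs of both $\theta_i^*$ and $\varepsilon_i$ preserves the noise law and every quantity in our statements. We therefore assume $\theta_i^*\ge0$ for all $i$. Under (H), every asymptotic estimate below is uniform in $\theta^*$.

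## B Proof of Section 3

*Proof of Proposition 3.1.* Put $c=1-q$. The first equation gives $\theta=q\omega+c\theta^s$, so $\dot v=c(\omega-\theta^s)$. A solution is
$$v_i(t)=\operatorname{sign}(\omega_i)\min\{ct|\omega_i|,1\},\qquad \theta_i^s(t)=\omega_i\mathbf 1\{ct|\omega_i|\ge1\}.$$
For any two solutions, monotonicity of the subdifferential gives
$$\tfrac{d}{dt}\|v-\tilde v\|^2=-2c\langle v-\tilde v,\theta^s-\tilde\theta^s\rangle\le0$$
almost everywhere. Hence $v$ is unique, and so is the right-continuous path $\theta^s$. Finally, $c\bar\tau=1/h$. □

## C Proof of Section 4.1

*Proof of Theorem 4.1.* **Reduction.** Since $h-M\ge(1+a/2)\sqrt2L$ and $C\sim\mathcal N(E,E)$,
$$\mathbb P(\mathcal G^c)\le n^{-a-a^2/4}+\tfrac12e^{-E/32}.$$
On $\mathcal G$ we have $\omega_i>h$ on $S$ and $|\omega_i|<h$ off $S$. Therefore
$$\hat\theta_S=\hat\theta_S^s=\omega_S,\qquad \hat\theta_{S^c}=q\omega_{S^c},\qquad\hat\theta^s_{S^c}=0, \tag{8}$$
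and the first two norms in (1) equal $\|\varepsilon_S\|$.

For $\lambda\ge h$, we have $\eta_i(\lambda)=0$ off $S$ and $0\le\eta_i(\lambda)\le\eta_i(h)<\theta_i^*$ on $S$. Raising $\lambda$ beyond $h$ thus improves no coordinate. *It suffices to prove (1) and (4) for $\lambda\le h$.* In that range,
$$\|\eta_S(\lambda)-\theta_S^*\|^2=\|\varepsilon_S\|^2+s\lambda^2-2\lambda\sqrt s\,Z,\qquad Z=\frac1{\sqrt s}\sum_{i\in S}\varepsilon_i. \tag{9}$$

**A cost paid by every threshold.** Let $B=s+\#\{i\notin S:\varepsilon_i>L+1\}$. On $\mathcal G$, for every $\lambda>0$,
$$D(\lambda):=s\lambda^2+\|\eta_{S^c}(\lambda)\|^2\ \ge\ R:=\min\{E/4,\ B/16,\ sL^2\}. \tag{10}$$
Indeed:

- If $\lambda\le1/4$, then $\langle\eta_T(\lambda),\theta_T^*\rangle\ge C-\lambda\sum_T\theta_i^*\ge E/2$, because $\theta_i^*>1$ on $T$. Cauchy–Schwarz gives $\|\eta_T(\lambda)\|^2\ge E/4$.
- If $1/4\le\lambda\le L$, then $D(\lambda)\ge s/16+(B-s)\ge B/16$.
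- If $\lambda\ge L$, then $D(\lambda)\ge sL^2$.

**One Gaussian variable.** Suppose that $\mathcal G$ occurs and $Z<\sqrt R/3$. By (9) and (10), for $0<\lambda\le h$,
$$\|\eta(\lambda)-\theta^{*,s}\|^2-\|\varepsilon_S\|^2=D(\lambda)-2\lambda\sqrt s\,Z\ge D(\lambda)/3>0.$$
This proves (1). Since $Z<\sqrt s\,L/3$, identity (9) also gives (5).

The standard normal $Z$ is independent of $R$, so
$$\mathbb P(Z\ge\sqrt R/3)\le\tfrac12\mathbb E e^{-R/18}\le\tfrac12\big(e^{-E/72}+\mathbb Ee^{-B/288}+n^{-s/18}\big).$$
The count $B$ dominates a $\mathrm{Bin}(n,Q(L+1))$ variable. Hence
$$\mathbb Ee^{-B/288}\le\exp\big(-(1-e^{-1/288})\,nQ(L+1)\big)=\exp(-n^{1/2+o(1)})\le n^{-a-a^2/4}.$$
Adding $\mathbb P(\mathcal G^c)$ bounds the failure probability by $\delta_n-\frac12n^{-s/18}$. □

## D Proof of Section 4.2

*Proof of Lemma 4.2.* Cover $[L,h]$ by at most $h$ intervals $[k,k+1]$ with $k\ge L$. Fix one, and let $\lambda$ lie in it.

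The gain of coordinate $i$ is $(\theta_i^*)^2-(\eta_i(\lambda)-\theta_i^*)^2$. On $T$, it is at most $M^2$, and it is positive only if $\eta_i(\lambda)>0$, which forces $\varepsilon_i>k-M$. On $N$, it is never positive, and it is at most $-1$ if $\varepsilon_i>k+2$. So throughout the interval,
$$E-\|\eta_{S^c}(\lambda)-\theta_{S^c}^*\|^2\le Y_k:=M^2\,\#\{i\in T:\varepsilon_i>k-M\}-\#\{i\in N:\varepsilon_i>k+2\}.$$

Put $p=Q(k-M)$ and $r=Q(k+2)\le p$. Independence, $\log(1+x)\le x$ and $1-e^{-1}\ge1/2$ give
$$
\begin{aligned}
\log\mathbb Ee^{Y_k}&\le m(e^{M^2}-1)p-(n-s-m)r/2\\
&\le s+me^{M^2}p-nr/2\\
&\le s+\frac{m^2}{2n}\cdot\frac{e^{2M^2}p^2}{r}.
\end{aligned}
$$
The last step is the inequality $x-y/2\le x^2/(2y)$ for $y>0$. Since $M\le k/5$ and $k\ge L$, for $n\ge n_0(a)$,
$$\frac{e^{2M^2}p^2}{r}\le\exp\Big(\frac{2k^2}{25}-\frac{16k^2}{25}+\frac{k^2}2+O(k)\Big)=e^{-3k^2/50+O(k)}\le n^{-1/20}\le h^{-2}.$$
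As $m\le E$, we obtain $\log\mathbb Ee^{Y_k}\le s+g$. Markov's inequality now gives
$$\mathbb P(Y_k\ge g+sL^2/3)\le(en^{-1/3})^s.$$
The sum over all intervals is at most $(ehn^{-1/3})^s\le\frac12n^{-s/18}$. □

*Proof of Theorem 4.4.* Work on the events of Theorem 4.1 and Lemma 4.2, which hold together with probability at least $1-\delta_n$. Item 1 is already proved. By (8), the squared error on $A\in\{T,S^c\}$ is
$$f_A(q)=\|q\omega_A-\theta_A^*\|^2=E-2qC+q^2\|\omega_A\|^2 .$$
We have $C\ge3E/4$ and $\|\omega_A\|^2\le nh^2$. So $q_0=E/(2nh^2)\in(0,1)$ satisfies $f_A(q_0)\le E-g$. Note also that $\|\omega_A\|^2=C+X_A$ and $f_A(1)=\|\varepsilon_A\|^2$.

If $X_A>0$, the unique minimizer $C/(C+X_A)$ of $f_A$ lies in $(0,1)$ and corresponds to $\rho_A$. This gives (3). If $X_A\le0$, then $f_A$ decreases on $[0,1]$, so (3) is impossible, and $\rho_A$ corresponds to $q_0$. In both cases the squared error at $\rho_A$ is at most $E-g$. This gives (2) and completes item 2.

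Adding (5) and (6), for $\lambda\in[L,h]$ and $\rho=\rho_{S^c}$,
$$\|\eta(\lambda)-\theta^*\|^2>\|\varepsilon_S\|^2+E-g\ge\|\hat\theta-\theta^*\|^2 .$$
With the reduction to $\lambda\le h$ in Appx. C, this proves item 3.

Finally, $X_A=\sum_A(\varepsilon_i^2+\theta_i^*\varepsilon_i)$. For $u>0$, a Gaussian integral gives
$$\mathbb P(X_A\le0)\le\mathbb Ee^{-uX_A}=(1+2u)^{-|A|/2}\,e^{u^2E/(2+4u)}\le e^{-|A|u+(|A|+E/2)u^2}.$$
Taking $u=|A|/(2|A|+E)$ proves (7). The last assertion follows from $X_{S^c}\ge X_T$ and $m\le E$. □

*Proof of Corollary 4.5.* Condition (H) holds for large $n$. Let $\mu$ be the maximum appearing in $\pi_n$. Then $n^{-s/18}=o(\mu)$.

If $a\le1/4$, then $a+a^2/4\ge4a^2$. If $a>1/4$, then $a+a^2/4>(1+a)^2/16$. In both cases $2n^{-a-a^2/4}\le2n^{-4a^2}+o(\mu)$. Hence $\delta_n\le\pi_n-\mu/2$ for large $n$.

If $|A|\ge\log^2n$, then $E\le|A|M^2$ and $M>1$ bound (7) by $\exp(-\log^2n/(6M^2))$. Since $M^2=o(\log n)$, this decays faster than every power of $n$, and so is $o(\mu)$. □

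## E Proof of Section 5

*Proof of Proposition 5.1.* In each case $E\to\infty$, $mb\ge E/2$ and $|N|\sim n$, so $\pi_n\to0$. With probability $1-o(1)$,
$$\max_i|\varepsilon_i|\le\sqrt2L,\qquad\|\varepsilon_N\|^2\ge n/2.$$
These follow from $Q(x)\le\phi(x)/x$ and the law of large numbers. We work on this event, where (8) holds for every $\rho$.

*Case 1.* Let $i$ be the weak coordinate. With probability tending to $1/2$, we have $-M<\varepsilon_i<0$. Then $0<q\omega_i<\omega_i<M$ for every $q\in(0,1)$, so (3) fails.

*Case 2.* By the law of large numbers, $f_T(q)/m\to4(1-q)^2+q^2$ in probability, uniformly on $[0,1]$. The limit is at least $5/4$ for $q\le1/2$ and equals $1$ at $q=1$. So with probability $1-o(1)$, comparison (3) on $T$ forces $q>1/2$. The squared error on $N$ is then at least $n/8$. A sufficiently large threshold has total squared error $\|\theta^*\|^2=O(\sqrt n)$, so (4) fails.

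*Case 3.* Here $|C|\le mL^2$. For every $\rho$, the squared error of SWDI is at least
$$\min_{q\in\mathbb R} f_{S^c}(q)=E-C^2/\|\omega_{S^c}\|^2\ge E-2L^4 .$$
Take $\lambda=\sqrt2L$. Then $\eta_N(\lambda)=0$ and $0\le\eta_i(\lambda)\le M$ on $T$, and the squared error on $S$ is at most $8L^2$. Each weak coordinate with $\eta_i(\lambda)\ge1$ gains at least $1$, and no weak coordinate has negative gain. If $K$ counts the former, then
$$\|\eta(\lambda)-\theta^*\|^2\le E+8L^2-K.$$
Unconditionally, $K$ is binomial with mean
$$mQ(\lambda-M+1)=n^{1/2-(\sqrt2-1/2)^2/2+o(1)}.$$
The limiting exponent exceeds $0.08$. By Chebyshev's inequality, $K\ge n^{0.08}>8L^2+2L^4$ with probability $1-o(1)$. Hence (4) fails for every $\rho$. □
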